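# The Exact Cost of Propensity Overfitting in Offline Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy optimization with self-normalized importance sampling can overfit, because a policy raises its own score by disagreeing with logged trajectories that ended badly. Liu, Flet-Berliac and Brunskill (2022) counter this by allowing only *eligible* actions in each context. We ask how many trajectories this overfitting costs, and how many of them a restriction on actions can recover. For long-horizon, non-Markov processes with uniformly logged actions, we answer both questions with exact constants. We determine the limit of the maximized estimate in every process with diffuse transitions. When actions have no effect, it is the entropic value at risk of the return. We then compute the worst-case sample complexity of the self-normalized maximizer and of the best possible learner. Their ratio is unbounded. No per-context action filter that ignores rewards reduces the gap, whereas one normalization constraint per type of initial context closes it.

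## 1 Introduction

Importance sampling is attractive for offline reinforcement learning in areas such as healthcare, since it needs neither a Markov state nor a realizable value function. Its weakness appears when the estimate is optimized. A policy that departs from the log whenever a patient did poorly gives those patients no weight, and self-normalization passes their share to the others.

Liu et al. (2022) describe this *propensity overfitting* for sequential decisions. Their algorithm, POELA, permits an action only if it was logged within distance $\delta$ of the current context. They bound the one-step weights in each neighborhood from below and prove consistency for finite policy classes. These results do not measure the damage done by overfitting or the part of it that the constraint repairs. We therefore ask:

> How many extra trajectories does propensity overfitting cost, and can any choice of per-context action sets recover them?

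Suppose that $K$ actions are logged uniformly for $H$ steps, and that some policy in the class $\Pi$ of deterministic memoryless policies has value at least $q$. We want a policy with value above $p<q$. Let $\kappa=\mathrm{kl}(q,p)$ be the binary relative entropy. As $H\to\infty$, the worst-case numbers of trajectories required are

$$
\frac{K^H\log|\Pi|}{1-e^{-\kappa}}\ \ \text{for POELA at any radius},
\qquad
\frac{K^H\log|\Pi|}{\kappa}\ \ \text{for the best learner},
$$

up to factors $1+o(1)$. The first number is also what unconstrained maximization requires. Thresholds on counts or on estimated behavior probabilities cannot lower it. When patients differ in their baseline prognosis, the best learner gains a further factor, which we also compute.

The main technical step is a converse to the union bound. Over a long horizon, policies scored on one shared log overfit as much as if each had its own independent log. Eligible actions do help on very small datasets, and we locate the sample size at which that protection ends.

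## 2 Offline Policy Optimization

We consider a contextual decision process (CDP) with horizon $H$, disjoint context sets $\mathcal X_1,\dots,\mathcal X_H$, and $K\ge2$ actions. A trajectory is $\tau=(x_1,a_1,\dots,x_H,a_H,r)$, with total return $r\in[0,1]$. Contexts and the return may depend on the whole history. The data are $n$ independent trajectories from a known, unconfounded behavior policy $\mu$. Write

$$
v^\pi=\mathbb E_\pi r,\qquad
W^\pi=\prod_{h=1}^H\frac{\pi(a_h|x_h)}{\mu(a_h|x_h)},\qquad
\hat v(\pi)=\frac{\sum_iW_i^\pi r_i}{\sum_iW_i^\pi}.
$$

POELA's objective is

$$
J(\pi)=\hat v(\pi)-\lambda\,\frac{\big(\sum_i (W_i^\pi)^2(r_i-\hat v(\pi))^2\big)^{1/2}}{\sum_iW_i^\pi},\qquad\lambda\ge0 .
$$

We set $\hat v=J=0$ if all weights vanish. Our finite-sample upper bounds need only the following condition.

**Assumption 1 (Bounded overlap).** $\Pi$ is finite, its policies use only actions supported by $\mu$, and $W^\pi\le M$ on $\Pi$ for some $M\ge2$.

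We put $m=n/M$. The exact results concern a special case.

**Assumption 2 (Uniform logging).** Each $\mathcal X_h$ has $N$ elements, $\mu$ is uniform, and $\Pi$ consists of all maps from contexts to actions. Thus $M=K^H$ and $\Lambda:=\log|\Pi|=NH\log K$.

Under Assumption 2, a trajectory *survives* $\pi$ if all its actions agree with $\pi$. This has probability $1/M$, and a survivor is distributed as a trajectory of $\pi$. The estimate $\hat v(\pi)$ is the mean return of the survivors, so truncating the weights changes nothing. With $k$ survivors, the penalty in $J$ is at most $\lambda/\sqrt k$. Admitting stochastic memoryless policies would not raise the maximum of the untruncated $\hat v$, since they are mixtures of deterministic ones.

A *filter* assigns a nonempty set of allowed actions to every context. It may depend in any way on the logged contexts and actions, but not on the returns. It is *permissive* if it allows every action logged at that context. Eligible actions form a permissive filter for every $\delta\ge0$, with all actions allowed where the eligible set is empty. Allowing everything is also a permissive filter. The *filtered maximizer* returns a global maximizer of $J$ among the allowed policies in $\Pi$. By POELA we mean this maximizer with the eligible-action filter.

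## 3 Related Work

Swaminathan and Joachims (2015) introduced self-normalization as a remedy for propensity overfitting in bandits. Brandfonbrener et al. (2021) showed that importance-weighted objectives can fail for overparameterized policies. Liu et al. (2022) identified the avoidance of initial contexts that motivates this paper.

Regret bounds of order $\sqrt{M\log|\Pi|/n}$ are standard. The use of uniformly logged trajectories goes back to Kearns et al. (1999), and Jiang and Xie (2025) survey the area. Pessimistic estimators obtain similar bounds under weaker coverage (Gabbianelli et al., 2024; Sakhi et al., 2024). For a fixed target, self-normalization has been studied through sample-size thresholds (Chatterjee and Diaconis, 2018), confidence bounds (Kuzborskij et al., 2021) and variance comparisons (Jeunen and Gupta, 2026). To our knowledge, no earlier result gives the exact sample complexity of the self-normalized maximizer, or the optimal constant against which to compare it.

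Constraining the average weight is an existing idea (Joachims et al., 2018; Sachdeva et al., 2020), and Liu et al. discuss imposing it for each initial context. Our contribution here is to prove that a version of this constraint is exactly optimal and that action filters cannot replace it.

For $K=2$, avoiding a trajectory means satisfying a clause with $H$ literals. Our problem is thus a relative of random $k$-SAT and Max-$k$-SAT (Achlioptas and Peres, 2004; Achlioptas et al., 2007), with signed weights and history-dependent clauses. We borrow from Frieze (1990) the idea of strengthening a weak second-moment bound by concentration. The lower bound for all learners uses the change-of-measure argument behind strong converses in information theory.

## 4 The Size of Propensity Overfitting

Well-behaved one-step weights say little about trajectory weights.

**Example 1.** Let $H=K=2$ and $N=1$. The log contains the action sequence $(0,0)$ once, with return 1. It contains $(0,1)$ and $(1,0)$ each $k$ times, with return 0. The policy $(0,0)$ is eligible, and its average one-step weight at either step is $(2k+2)/(2k+1)$. Yet its average trajectory weight is $4/(2k+1)$ and its estimate is 1. In particular, the empirical factorization stated in Proposition 1 of Liu et al. does not hold in general.

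To measure how far such behavior can go, define

$$
\varphi_\pi(u)=\inf_{t\ge0}\mathbb E_\pi e^{t(r-u)},
\qquad
\Phi_{\Pi'}(u)=\sum_{\pi\in\Pi'}e^{-m(1-\varphi_\pi(u))}\quad(\Pi'\subseteq\Pi).
$$

We have $\varphi_\pi(u)=1$ for $u\le v^\pi$. If $v^\pi\le p\le u\le 1$, then $e^{tr}\le1-r+re^t$ gives

$$
\varphi_\pi(u)\le e^{-\mathrm{kl}(u,p)}\le e^{-2(u-p)^2}.\tag{1}
$$

The first inequality is an equality for Bernoulli$(p)$ returns. The *entropic value at risk* at level $s\in(0,1)$ (Ahmadi-Javid, 2012) is

$$
\mathrm{EVaR}_s(\pi)=\inf_{t>0}\frac1t\log\frac{\mathbb E_\pi e^{tr}}{1-s}=\sup\{u:\varphi_\pi(u)\ge1-s\}.
$$

**Theorem 1.** *Under Assumption 1, $\Pr\big(\max_{\Pi'}\hat v\ge u\big)\le\Phi_{\Pi'}(u)$ for every nonempty $\Pi'\subseteq\Pi$ and every $u$. If $s=\log(|\Pi|/\beta)/m<1$, then with probability at least $1-\beta$,*

$$
\hat v(\pi)\le\mathrm{EVaR}_s(\pi)\quad\text{for all }\pi\in\Pi .
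$$

An average of $m$ on-policy returns has the tail exponent $-m\log\varphi_\pi(u)$. The exponent above is smaller because a policy can also be lucky in having few survivors. We next show that the bound is attained instance by instance.

**Assumption 3 (Diffuse transitions).** For a constant $c>0$, every context in $\mathcal X_h$ has probability at least $c/N$ after every history.

All limits are as $H\to\infty$, uniformly in $N$ and in the CDP, with $K$ and the other named constants fixed.

**Theorem 2 (The union bound is exact).** *Let Assumptions 2 and 3 hold, and let $n=\lceil\alpha M\Lambda\rceil$ with $\alpha>1$. For any nonempty $\Pi'\subseteq\Pi$ chosen independently of the data, put*

$$
u^*(\Pi')=\sup\{u\in[0,1]:\Phi_{\Pi'}(u)\ge1\}.
$$

*Then $\max_{\Pi'}\hat v-u^*(\Pi')\to0$ in probability. For $\Pi'=\Pi$, the conclusion also holds when the maximum is restricted by any permissive filter.*

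If actions have no effect, all policies share one return distribution and $u^*(\Pi)=\mathrm{EVaR}_{\Lambda/m}$. The optimizer therefore reports a risk-seeking functional of the return. In general, applying the theorem to the good and the bad policies separately tells us which group wins. A group can win by being numerous and risky.

At this sample size, nearly every action is eligible. The next result shows that the constraint stops protecting much earlier, while it still dictates almost every logged decision.

**Proposition 1 (A birthday threshold).** *Under Assumption 2, let the contexts be independent and uniform, and let the returns be independent Bernoulli$(p)$ with $0<p<1$. Take $\delta=0$, $n\to\infty$ and $n\le N$. The maximum of $\hat v$ over eligible policies tends in probability to $p$ if $nH/N\to0$, and to $1$ if $nH/N\to\infty$.*

For $N/H\ll n\ll N$, a fraction $1-o(1)$ of the logged steps have a single eligible action, and overfitting is nevertheless complete. The inflation is thus not monotone in $n$. It is negligible below $N/H$, maximal just above that scale, and small again once $n\gg K^H\Lambda$.

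## 5 Policy Optimization with Balanced Weights

To represent sicker and healthier patients, partition $\mathcal X_1$ into $G$ *types* with probabilities $\nu_g>0$. The case $G=1$ is allowed. Let $g_i$ be the type of trajectory $i$, and let $\mathbf v^\pi=(v^\pi_g)_g$ list the values of $\pi$ conditional on each type.

A policy cannot change the frequencies of the types, so we require its trajectory weights to preserve them.

> **Algorithm 1 (Balanced maximizer).**
>
> **Input:** the data, $\Pi$, $M$, and a failure probability $\beta$.
>
> 1. Set $\eta=3\sqrt{(G+\log(6/\beta))/m}$.
> 2. Keep the policies with $\ \sum_g\big|\frac1n\sum_{i:g_i=g}(W_i^\pi-1)\big|\le\eta$.
> 3. Return a kept policy maximizing $\hat v$, or any policy if none is kept.

Like a filter, step 2 ignores the returns. However, the set it keeps is generally not a product of per-context action sets. The tolerance $\eta$ does not depend on $|\Pi|$, because only the best policy has to pass the test.

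## 6 Analysis

Proofs are in the appendices. For a profile $\mathbf p\in[0,1]^G$, define

$$
I(q;\mathbf p)=\sup_{t\ge0}\Big\{tq-\sum_g\nu_g\log(1-p_g+p_ge^t)\Big\}.
$$

This is nondecreasing in $q$ and nonincreasing in each $p_g$.

**Theorem 3.** *Under Assumption 1, let $v^*=\max_\Pi v^\pi$. With probability at least $1-\beta$, the output $\hat\pi$ of Algorithm 1 satisfies*

$$
I\big(v^*-5\eta;\ \mathbf v^{\hat\pi}\big)\le\frac{M\log(2|\Pi|/\beta)}{n}.
$$

We now make sample complexity precise. Fix $\nu$, a reference profile $\mathbf p\in(0,1)^G$ with mean $\bar p=\sum_g\nu_gp_g$, and $q\in(\bar p,1)$. Consider all CDPs that satisfy Assumption 2, have type probabilities $\nu$, and have $v^*\ge q$. They need not be diffuse.

A policy *fails* if $v_g^\pi\le p_g$ for every $g$. For $G=1$ this just says $v^\pi\le p$. Give a learner $n=\lceil\alpha K^H\Lambda\rceil$ trajectories, where $\alpha>0$. It *succeeds at $\alpha$* if its worst-case failure probability tends to 0, and *fails at $\alpha$* if that probability tends to 1. Put

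$$
\kappa=\mathrm{kl}(q,\bar p),\qquad
\alpha_{\rm SN}=\frac1{1-e^{-\kappa}},\qquad
\alpha_{\rm opt}=\frac1{I(q;\mathbf p)}.
$$

**Theorem 4 (Exact sample complexity).** *Let $\lambda=o(\sqrt\Lambda)$, which includes every fixed $\lambda$.*

1. *With any permissive filter, the filtered maximizer succeeds at every $\alpha>\alpha_{\rm SN}$.*
2. *With any filter, the filtered maximizer fails at every $\alpha<\alpha_{\rm SN}$.*
3. *Algorithm 1 with $\beta=1/H$ succeeds at every $\alpha>\alpha_{\rm opt}$.*
4. *Every learner fails at every $\alpha<\alpha_{\rm opt}$, even if it may return randomized, history-dependent policies.*

The cost of propensity overfitting has two parts:

$$
\alpha_{\rm SN}-\alpha_{\rm opt}
=\underbrace{\frac1{1-e^{-\kappa}}-\frac1\kappa}_{\text{losing total weight}}
+\underbrace{\frac1\kappa-\frac1{I(q;\mathbf p)}}_{\text{moving weight between types}} .
$$

The first part always lies between $1/2$ and $1$. The second is nonnegative by Jensen's inequality, and vanishes exactly when all $p_g$ are equal. The ratio $\alpha_{\rm SN}/\alpha_{\rm opt}$ is unbounded even for one type, as $p\to0$. The table evaluates the formulas in three cases.

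| Setting | $\mathbf p$ | $q$ | POELA, any $\delta$ | Optimal |
|---|---|---|---|---|
| Small improvement | $0.5$ | $0.6$ | $50.2$ | $49.7$ |
| Rare success | $0.001$ | $0.9$ | $1.00$ | $0.17$ |
| Equally many sick and healthy patients | $(0.02,\,0.98)$ | $0.6$ | $50.2$ | $6.3$ |

*Table 1: Trajectories required, in units of $K^H\log|\Pi|$.*

Part 2 rests on a dichotomy. A filter that restricts more than a fraction $H^{-1/2}$ of the contexts excludes every good policy in the hard instance. A filter that restricts fewer leaves a policy that overfits enough to be selected.

## 7 Discussion & Conclusion

We determined how much self-normalized policy search overfits and what this costs in data. Eligible actions are effective when logged trajectories rarely meet. At the sample sizes needed to learn in a general non-Markov process, optimality is restored by a constraint on whole trajectories, and no reward-blind filter can substitute for it.

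The exact results assume finite contexts, uniform logging, a long horizon and global optimization. They do not contradict the empirical gains that Liu et al. report for continuous contexts and gradient training. We do not address the computation of Algorithm 1. Variance penalties with $\lambda$ of order $\sqrt\Lambda$ or larger act on whole trajectories and lie outside Theorem 4. Finding the exact constants for those penalties, and for nonuniform logging, remains open.

## Appendix

Appendix A proves the results of Section 4, including the key Lemma 1. Appendix B proves those of Section 6. "With high probability" means with probability tending to one.

## A Proofs of Section 4

**Proof of Theorem 1.** For $y\in[0,1]$, convexity gives $e^{yf}\le1+y(e^f-1)$. Take $y=W^\pi/M$ and change measure from $\mu$ to $\pi$. For every bounded function $f$ of a trajectory,

$$
\mathbb E\exp\Big(\frac1M\sum_iW_i^\pi f(\tau_i)\Big)\le\exp\big(m(\mathbb E_\pi e^f-1)\big).\tag{2}
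$$

The event $\hat v(\pi)\ge u$ implies $\sum_iW_i^\pi(r_i-u)\ge0$. Apply (2) with $f=t(r-u)$, use Markov's inequality, and optimize over $t\ge0$. This gives

$$
\Pr(\hat v(\pi)\ge u)\le e^{-m(1-\varphi_\pi(u))}.
$$

Summing over $\Pi'$ proves the first claim. For $u>\mathrm{EVaR}_s(\pi)$, the right side is at most $e^{-ms}=\beta/|\Pi|$. Let $u$ decrease to $\mathrm{EVaR}_s(\pi)$ and sum over $\pi$. ∎

We next record three facts. Assume Assumptions 2 and 3 and $n=\lceil\alpha M\Lambda\rceil$, so that $m=\Theta(NH)$. Call two policies *near* if they differ on at most $N\sqrt H$ contexts, and *far* otherwise.

First, the number of ways to assign actions to at most $N\sqrt H$ contexts is

$$
\sum_{j\le N\sqrt H}\binom{NH}{j}K^j\le(eK\sqrt H)^{N\sqrt H}=e^{o(m)}.\tag{3}
$$

This also bounds the number of policies near a given one.

Second, suppose $\pi$ and $\pi'$ differ on $d_h$ contexts of $\mathcal X_h$, and let $d=\sum_hd_h$. Whatever policy is run, conditioning on successive histories gives

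$$
\Pr\big(\pi(x_h)=\pi'(x_h)\text{ for all }h\big)\le\prod_h(1-cd_h/N)\le e^{-cd/N}.\tag{4}
$$

For far policies this is at most $e^{-c\sqrt H}$.

Third, we use Talagrand's inequality in the form of Klein and Rio (2005, Theorems 1.1 and 1.2). Let $Z=\max_f\sum_if(\tau_i)$, where the $\tau_i$ are i.i.d. and $f$ ranges over finitely many mean-zero functions with values in $[-1,1]$. With $V=2\mathbb EZ+n\max_f\operatorname{Var}f$,

$$
\Pr(|Z-\mathbb EZ|\ge x)\le2\exp\Big(-\frac{x^2}{2V+3x}\Big).\tag{5}
$$

Let $s_\pi(\tau)$ indicate that $\tau$ survives $\pi$.

**Lemma 1.** *Fix $\alpha>0$, $\varphi_0\in(0,1)$ and $\varepsilon\in(0,1/2]$. There is $\gamma>0$ such that the following holds for all large $H$. Let $u\in[0,1]$ and $\Pi'\subseteq\Pi$ satisfy $\Phi_{\Pi'}(u)\ge1/2$ and $\varphi_\pi(u)\ge\varphi_0$ for all $\pi\in\Pi'$. Then, with probability at least $1-2e^{-\gamma m}$, some $\pi\in\Pi'$ has*

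$$
R_\pi:=\sum_is_\pi(\tau_i)(r_i-u+2\varepsilon)\ge\varepsilon\varphi_0m/3 .
$$

*In particular, this policy has $\hat v(\pi)>u-2\varepsilon$ and at least $\varepsilon\varphi_0m/6$ survivors.*

**Proof.** *Step 1: a separated family.* Give $\pi$ the mass $b_\pi=e^{-m(1-\varphi_\pi(u))}$. Split $\Pi'$ into $H$ bins according to $v^\pi$, each of width $1/H$, and keep the bin of largest total mass. Repeatedly select its heaviest remaining policy and delete all policies near it. The selected family $\mathcal C$ is pairwise far. By (3),

$$
B:=\sum_{\pi\in\mathcal C}b_\pi\ge e^{-o(m)}.
$$

*Step 2: tilting.* Put $u_1=u-\varepsilon$. The function $t\mapsto\mathbb E_\pi e^{t(r-u_1)}$ equals 1 at zero and is at least $\varphi_0e^{t\varepsilon}$. It therefore has a minimizer over $t\ge0$ with

$$
t_\pi\le\varepsilon^{-1}\log(1/\varphi_0).
$$

Let $w_\pi(r)=e^{t_\pi(r-u_1)}$, which is uniformly bounded, and let $\varphi'_\pi=\mathbb E_\pi w_\pi\in[\varphi_\pi(u),1]$. The optimality conditions for $t_\pi$ are

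$$
\mathbb E_\pi[w_\pi(r)(r-u_1)]\ge0,\qquad t_\pi\,\mathbb E_\pi[w_\pi(r)(r-u_1)]=0.\tag{6}
$$

Define

$$
\ell_\pi=1+s_\pi(w_\pi-1),\qquad
z_\pi=\mathbb E_\mu\ell_\pi=1-\frac{1-\varphi'_\pi}{M},\qquad
L_\pi=\prod_i\frac{\ell_\pi(\tau_i)}{z_\pi}.
$$

Then $L_\pi$ is the density of a product law $Q_\pi$ on datasets. Consider

$$
D_\pi=\sum_is_\pi(\tau_i)(r_i-u_1),\qquad k_\pi=\sum_is_\pi(\tau_i).
$$

Under $Q_\pi$, both have variance $O(m)$. Their means are $m\,\mathbb E_\pi[w_\pi(r)(r-u_1)]/z_\pi$ and $m\varphi'_\pi/z_\pi\ge\varphi_0m$, respectively. Let $E_\pi$ be the event that both are within $m^{2/3}$ of these means. Chebyshev's inequality gives $Q_\pi(E_\pi)\ge1/2$ for large $H$. On $E_\pi$, (6) implies

$$
R_\pi=D_\pi+\varepsilon k_\pi\ge\tfrac34\varepsilon\varphi_0m,
\qquad
L_\pi=e^{t_\pi D_\pi}z_\pi^{-n}\le e^{o(m)}/b_\pi.\tag{7}
$$

*Step 3: the second moment.* For distinct $\pi,\pi'\in\mathcal C$, (4) gives $\mathbb E_\mu s_\pi s_{\pi'}\le e^{-c\sqrt H}/M$. Hence

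$$
|\operatorname{Cov}(\ell_\pi,\ell_{\pi'})|=O\big(e^{-c\sqrt H}/M+1/M^2\big)=o(1/M).
$$

Since $z_\pi,z_{\pi'}\ge1/2$, it follows that $\mathbb EL_\pi L_{\pi'}\le(1+o(1/M))^n=e^{o(m)}$.

Let $X=\sum_{\pi\in\mathcal C}b_\pi L_\pi\mathbf 1_{E_\pi}$. Then $\mathbb EX\ge B/2$. Using (7) for the diagonal terms gives $\mathbb EX^2\le e^{o(m)}(B+B^2)$. Therefore

$$
\Pr\Big(\max_{\mathcal C}R_\pi\ge\tfrac34\varepsilon\varphi_0m\Big)\ge\Pr(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge e^{-o(m)}.\tag{8}
$$

*Step 4: concentration.* Apply (5) to $Z=\max_{\mathcal C}(R_\pi-\mathbb ER_\pi)/3$. The summands lie in $[-1,1]$ and have variance at most $1/M$. Because $e^y\le1+y+y^2$ on $[-1,1]$,

$$
\mathbb EZ\le\log\mathbb Ee^Z\le\Lambda+m .
$$

Thus $V=O(m)$. The means $\mathbb ER_\pi=m(v^\pi-u+2\varepsilon)$ differ by at most $m/H$ on $\mathcal C$. So for some constant $\gamma>0$, the variable $\max_{\mathcal C}R_\pi$ lies within $\varepsilon\varphi_0m/5$ of a deterministic number, except with probability $2e^{-\gamma m}$.

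For large $H$, (8) forces that number to be at least $(\frac34-\frac15)\varepsilon\varphi_0m$. Since $\frac34-\frac25>\frac13$, the lemma follows. ∎

**Proof of Theorem 2.** Write $u^*=u^*(\Pi')$, fix a small $\varepsilon>0$, and set $\varphi_0=(1-1/\alpha)/2$. For every $u$, the terms of $\Phi_{\Pi'}(u)$ with $\varphi_\pi(u)<\varphi_0$ sum to at most

$$
e^{\Lambda-m+\varphi_0m}\le e^{-\varphi_0m}.\tag{9}
$$

*Upper bound.* We may assume $u^*+2\varepsilon\le1$. Each $\pi\in\Pi'$ has $v^\pi\le u^*$, because $\varphi_\pi(v^\pi)=1$. The function $-\log\varphi_\pi$ is convex, vanishes at $v^\pi$, and is at least $2\varepsilon^2$ at $v^\pi+\varepsilon$ by (1). Hence

$$
\varphi_\pi(u^*+2\varepsilon)\le e^{-2\varepsilon^2}\varphi_\pi(u^*+\varepsilon).
$$

Split the policies according to whether $\varphi_\pi(u^*+\varepsilon)<\varphi_0$. Using (9) and $\Phi_{\Pi'}(u^*+\varepsilon)<1$, we get

$$
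\Phi_{\Pi'}(u^*+2\varepsilon)\le e^{-\varphi_0m}+\exp\big(-m\varphi_0(1-e^{-2\varepsilon^2})\big)\to0 .
$$

Theorem 1 now shows that $\max_{\Pi'}\hat v<u^*+2\varepsilon$ with high probability.

*Lower bound.* We may assume $u=u^*-\varepsilon\ge0$. Then $\Phi_{\Pi'}(u)\ge1$. By (9), Lemma 1 applies to the policies of $\Pi'$ with $\varphi_\pi(u)\ge\varphi_0$. With high probability it yields a policy with $R_\pi=\Omega(m)$, and so with $\hat v(\pi)>u^*-3\varepsilon$.

*Permissive filters.* Call a context incomplete if some action was not logged there. Only incomplete contexts can be restricted. Each trajectory contains a given context-action pair with probability at least $c/(NK)$. The expected number of trajectories that visit an incomplete context is therefore at most

$$
nHKe^{-c(n-1)/(NK)}=m\cdot MHKe^{-\Omega(MH)}=o(m).
$$

Change the policy found above to an allowed action wherever necessary. With high probability this alters $R_\pi$ by $o(m)$, so $R_\pi$ stays positive. ∎

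**Proof of Proposition 1.** Let $y=nH/N$.

Suppose $y\to0$. A trajectory shares a context with another one with probability at most $y$. A trajectory that shares none survives every eligible policy. Hence all eligible policies retain a common set of $(1-o(1))n$ trajectories, and their estimates converge uniformly to $p$.

Suppose $y\to\infty$. *Promote* the first $j=\lceil e^{-y/32}N/H\rceil=o(n)$ trajectories with return 1. They exist with high probability. At each visited context, copy the action of a uniformly chosen promoted visitor if there is one, and of a uniformly chosen visitor otherwise. This defines an eligible policy. Condition on the returns, after which the steps are independent.

A promoted trajectory can be lost only by meeting another promoted one. This has probability at most $(j-1)H/N\le e^{-y/32}$.

An unpromoted trajectory meets another trajectory at a given step with probability $1-(1-1/N)^{n-1}\ge n/(4N)$. Given a meeting, another visitor is copied with probability at least $1/2$, and that visitor's action differs with probability at least $1/2$. The expected number of unpromoted survivors is thus at most

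$$
ne^{-y/16}\le jye^{-y/32}=o(j).
$$

By Markov's inequality, a fraction $1-o(1)$ of the survivors are promoted with high probability. ∎

## B Proofs of Section 6

**Proof of Theorem 3.** We may assume $\eta\le1$, since otherwise the left side is zero. Let $\pi^*$ attain $v^*$. For each $\sigma\in\{\pm1\}^G$, consider the variables $\sigma_g(W^{\pi^*}-1)$ and $\sigma_g-\mathbb E\sigma_g$, where $g$ is the type of the trajectory. Consider also $v^*-W^{\pi^*}r$.

There are at most $3\cdot2^G$ of these variables. Each has mean zero, absolute value at most $M$, and variance at most $M$. By Bernstein's inequality, with probability at least $1-\beta/2$ all their sample means are at most $\eta$. On this event:

- $\pi^*$ is kept;
- the empirical type frequencies are within $\eta$ of $\nu$ in $\ell_1$;
- $\frac1n\sum_iW_i^{\pi^*}r_i\ge v^*-\eta$.

Every kept policy has average weight within $\eta$ of 1. Its estimate $\hat v$ is therefore within $\eta$ of $\frac1n\sum_iW_ir_i$. Consequently

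$$
\frac1n\sum_iW_i^{\hat\pi}r_i\ge v^*-3\eta,
\qquad
\sum_g\Big|\frac1n\sum_{i:g_i=g}W_i^{\hat\pi}-\nu_g\Big|\le2\eta.\tag{10}
$$

Let $\rho=\log(2|\Pi|/\beta)/m$, and call $\pi$ bad if $I(v^*-5\eta;\mathbf v^\pi)>\rho$. For each bad $\pi$, fix $t\ge0$ such that

$$
t(v^*-5\eta)-\sum_g\nu_g\psi_g>\rho,
\qquad\text{where }\psi_g=\log(1-v_g^\pi+v_g^\pi e^t)\in[0,t].
$$

The function $f=tr-\psi_g$ satisfies $\mathbb E_\pi e^f\le1$. By (2) and a union bound, with probability at least $1-\beta/2$ every bad policy has $\frac1n\sum_iW_i^\pi f(\tau_i)\le\rho$. If $\hat\pi$ were bad, (10) would make this average at least $t(v^*-5\eta)-\sum_g\nu_g\psi_g>\rho$. ∎

**Proof of Theorem 4.**

*Part 1.* Choose $u\in(\bar p,q)$ with $\alpha(1-e^{-\mathrm{kl}(u,\bar p)})>1$. A failing policy has value at most $\bar p$. By (1) and Theorem 1, with high probability all failing policies have $J\le\hat v<u$. It suffices to find an allowed policy with $J\ge q-o(1)$.

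By Chebyshev's inequality, with high probability an optimal policy $\pi^*$ has $(1+o(1))m$ survivors and $\hat v(\pi^*)\ge q-o(1)$. Call a logged step *flagged* if the action of $\pi^*$ was never logged at its context. Replace $\pi^*$ by a logged action at those contexts, and by any allowed action at unvisited contexts. The new policy is allowed and keeps all survivors of $\pi^*$. We show that it gains only $o(m)$ others.

A context visited $k$ times contributes $k(1-1/K)^k\le K$ flagged steps in expectation. So there are at most $NK$ flagged steps in expectation at each time $h$. A new survivor disagrees with $\pi^*$ at least once, and only at flagged steps. Let $j=\lceil\sqrt H\rceil$.

The expected number of new survivors with at least $j$ disagreements is at most $NKH/j$. Any other new survivor has a flagged step $h$ followed by fewer than $j$ disagreements. Given all data through step $h$, its later disagreements are independent Bernoulli$(1-1/K)$ variables. The expected number of such trajectories is at most

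$$
NK\sum_{k\ge0}\Pr\big(\mathrm{Bin}(k,1-1/K)<j\big)=\frac{NKj}{1-1/K}.
$$

Both counts are $O(N\sqrt H)=o(m)$. With high probability the new policy therefore has $\hat v\ge q-o(1)$ and penalty $O(\lambda/\sqrt m)=o(1)$.

*Part 3.* Here $\eta\to0$, and the right side of Theorem 3 tends to $1/\alpha<I(q;\mathbf p)$. A failing output would have

$$
I(v^*-5\eta;\mathbf v^{\hat\pi})\ge I(q-5\eta;\mathbf p)\to I(q;\mathbf p).
$$

So for large $H$ the failure probability is at most $1/H$.

*The hard instances.* Parts 2 and 4 use the same family. Let $p'_g=p_g-\xi$ for a small constant $\xi>0$. Put

$$
q_g=\frac{p'_ge^t}{1-p'_g+p'_ge^t},
$$

where $t>0$ is chosen so that $\sum_g\nu_gq_g=q$. This $t$ attains the supremum defining $I(q;\mathbf p')$. Thus $q_g>p'_g$ and $\sum_g\nu_g\mathrm{kl}(q_g,p'_g)=I(q;\mathbf p')$.

Draw the type from $\nu$, draw $x_1$ uniformly within that type, and draw all later contexts independently and uniformly. Assumption 3 holds with $c=\min_g\nu_g$. In the *null* CDP, the return is Bernoulli$(p'_g)$. In the CDP *planted* at $\pi^*\in\Pi$, it is Bernoulli$(q_g)$ if the trajectory survives $\pi^*$ and Bernoulli$(p'_g)$ otherwise. The optimal value of a planted CDP is $q$.

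For an arbitrary policy $\pi$, let $F(\pi,\pi^*)$ be the probability that a trajectory of $\pi$ survives $\pi^*$. Then $v_g^\pi\le p'_g+F(\pi,\pi^*)/\nu_g$. So $\pi$ fails unless $F(\pi,\pi^*)>\zeta:=c\xi$. We draw $\pi^*$ uniformly from $\Pi$. It is enough to show that the failure probability averaged over $\pi^*$ tends to 1.

*Part 2.* By continuity, choose $\xi$ and $u\in(q,1)$ with

$$
\alpha\big(1-e^{-\mathrm{kl}(u,\bar p-\xi)}\big)<1 .
$$

Set $\varepsilon=(u-q)/4$. The logged contexts and actions are independent of $\pi^*$, and hence so is the filter.

Suppose first that the filter restricts more than $N\sqrt H$ contexts. Conditionally on the filter, the action of $\pi^*$ is excluded at each of them independently with probability at least $1/K$. With high probability it is excluded at $N\sqrt H/(2K)$ or more contexts. By (4), every allowed policy then has $F\le e^{-c\sqrt H/(2K)}<\zeta$ and fails.

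For the other case, we establish two events that hold with high probability regardless of the filter.

(i) *Every assignment of actions to at most $N\sqrt H$ contexts extends to a policy with $J\ge q+2\varepsilon-o(1)$.* Fix an assignment, and let $\Pi'$ be its set of extensions. Then $|\Pi'|\ge e^{(1-H^{-1/2})\Lambda}$. In the null CDP every policy has $\varphi_\pi(u)=e^{-\mathrm{kl}(u,\bar p-\xi)}$, so $\Phi_{\Pi'}(u)\ge1$ for large $H$.

Except with probability $2e^{-\gamma m}$, Lemma 1 gives an extension with $\hat v>u-2\varepsilon=q+2\varepsilon$ and $\Omega(m)$ survivors. By (3), this holds for all assignments simultaneously with high probability. Couple the planted and null data so that contexts and actions coincide and returns can only increase. The same policies then satisfy these bounds in the planted CDP, and their penalties are $o(1)$.

(ii) *Every policy near $\pi^*$ has $J<q+\varepsilon$.* There are $e^{o(m)}$ such policies, and each has value at most $q$. By (1) and Theorem 1, the exceptional probability is at most $\exp\big(o(m)-m(1-e^{-2\varepsilon^2})\big)$.

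Now suppose that the filter restricts at most $N\sqrt H$ contexts. Assign an allowed action to each of them. Every extension of this assignment is allowed, so by (i) and (ii) the filtered maximizer is far from $\pi^*$. By (4), it has $F\le e^{-c\sqrt H}<\zeta$ and fails.

*Part 4.* Choose $\xi$ and $\theta<1$ with $\alpha I(q;\mathbf p')<\theta$. We first claim that, for every policy $\pi$,

$$
\big|\{\pi^*\in\Pi:F(\pi,\pi^*)>\zeta\}\big|\le e^{o(m)}.\tag{11}
$$

Suppose this set contained $k=\lceil2/\zeta\rceil$ pairwise far policies. By (4), a trajectory of $\pi$ survives any two of them with probability at most $e^{-c\sqrt H}$. Bonferroni's inequality would give $1\ge k\zeta-k^2e^{-c\sqrt H}$, which is false for large $H$. A maximal pairwise far subset thus has fewer than $k$ members. Every policy in the set is near one of them, so (3) proves (11).

Let $P_{\pi^*}$ and $P_0$ be the planted and null laws of the data. Under $P_{\pi^*}$, the log-likelihood ratio $\log(dP_{\pi^*}/dP_0)$ has mean $mI(q;\mathbf p')$ and variance $O(m)$. It is therefore at most $\theta\Lambda$ with high probability. For any learner with output $\hat\pi$, change of measure and (11) give

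$$
\frac1{|\Pi|}\sum_{\pi^*}P_{\pi^*}\big(F(\hat\pi,\pi^*)>\zeta\big)
\le o(1)+\frac{e^{\theta\Lambda}}{|\Pi|}\,\mathbb E_0\big|\{\pi^*:F(\hat\pi,\pi^*)>\zeta\}\big|
\le o(1)+e^{-(1-\theta)\Lambda+o(m)} .
$$

The right side tends to zero. ∎
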